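\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A one-period proof of local boundary sampled-data stabilization for semilinear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
We give a short proof of H.~Liu's theorem that an explicit finite-dimensional Dirichlet feedback, sampled with an arbitrary fixed period, locally exponentially stabilizes an equilibrium of a semilinear heat equation. The domain is smooth and bounded, the controlled part of the boundary has nonempty interior, the nonlinearity is $C^1$ in the state and satisfies a polynomial growth restriction, and the initial deviation is small in $H^s$, $0<s<1/2$. The boundary condition is never lifted. One smoothing estimate handles both the control and the nonlinearity, and an explicit equivalent norm decreases over each sampling period. We prove that a global solution exists and that every solution decays, for a range of growth exponents containing the original one.
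\end{abstract}

\noindent{\bf Keywords:} Semilinear heat equation; sampled-data control; Dirichlet feedback; period map

\section{Introduction}

The purpose of this note is to simplify the proof of the main theorem of \cite{Liu}, which concerns the controlled equation
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
y_t=\Delta y+f(x,y)&\text{in }(0,\infty)\times\Omega,\\
y=u\ \text{ on }(0,\infty)\times\Gamma_1,\quad y=0&\text{on }(0,\infty)\times\Gamma_2,\\
y(0)=y_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^d$ is a smooth, bounded, connected open set. Its boundary is split into measurable parts $\Gamma_1,\Gamma_2$, and $\Gamma_1$ has nonempty interior in $\partial\Omega$. We are given a sampling period $T>0$ and an equilibrium $y_e\in C^2(\bar\Omega)$, so that $\Delta y_e+f(x,y_e)=0$ in $\Omega$ and $y_e=0$ on $\Gamma_2$. The control is
\begin{equation}\label{control}
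u(t)=y_e+F\big(y(iT)-y_e\big),\qquad iT\le t<(i+1)T,\quad i=0,1,\dots,
\end{equation}
where $F$ is an explicit operator of finite rank, built from the eigenfunctions of the linearized problem whose eigenvalues lie below a chosen number $\rho>0$. The theorem asserts that, if $f$ and $f_y$ are continuous and $f$ satisfies a growth restriction, small deviations from $y_e$ in $H^s(\Omega)$, $0<s<1/2$, decay at any prescribed rate $\mu<\rho$.

Boundary stabilization of parabolic equations by spectral decomposition goes back to Triggiani \cite{Tr}. Barbu \cite{Ba} found an explicit feedback when the normal derivatives of the unstable eigenfunctions are linearly independent, and Munteanu \cite{Mu} removed that condition; see also \cite{LHM}. For sampled-data boundary control in one dimension we refer to Karafyllis and Krstic \cite{KK}, who use a small period, and to Selivanov and Fridman \cite{SF}, who avoid lifting the boundary condition. Liu \cite{Liu} adapted Munteanu's feedback to every period and every dimension.

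The proof in \cite{Liu}, which is the only one known to us, lifts the control by means of one nonlocal elliptic problem for each controlled mode. The lifted state jumps at the sampling times and solves an impulsive equation. Its high modes are estimated by summing over all past jumps, first for the linear problem and again for the nonlinear one. A fractional energy estimate and a continuation argument over a large number of periods complete the proof.

None of these steps is needed. We work with the state itself, which does not jump, and make all estimates on $[0,T]$. There are three observations.
\begin{enumerate}
\item The control and the nonlinearity are sources in the same space of negative order. A single compact integral operator therefore gives well-posedness of the linear problem, the nonlinear estimate and nonlinear existence.
\item The action of the feedback on the low modes over one period can be read off from the definition of $F$ in one line.
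\item The linear period map is triangular. If the high modes are given a small weight in the norm, it contracts by the factor $e^{-\rho T}$. For small data this contraction absorbs the nonlinearity within the same period.
\end{enumerate}
The argument also allows faster growth of $f$ than in \cite{Liu}, including quadratic terms when $d=3$. It includes proofs of two facts that are only asserted there: the invertibility of the matrix defining $F$, and the existence of solutions of the nonlinear problem.

The feedback, the matrix in \eqref{low} and its estimate \eqref{matrix} come from \cite{Liu}, which follows \cite{Mu}; we reprove what we use. The invertibility argument is a version of Munteanu's for simple eigenvalues, combined with the unique continuation test for eigenfunctions used in \cite{BT}. The general tools are classical: boundary data as sources in a dual space \cite{LT,BT}, the period map of a sampled-data system \cite{LRT,Wa}, and linearized stability in fractional power spaces \cite{He}. Katz and Mironchenko \cite{KM} also absorb a nonlinearity by an equivalent norm, for bounded control operators, globally Lipschitz nonlinearities and small periods. Our contribution is the reduction of Liu's theorem to the three observations above.

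Section 2 treats the linearized equation, and Section 3 contains the main theorem and its proof.

\section{Stabilization of the linearized equation}

\subsection{Notation and well-posedness}

Throughout the paper we assume

\smallskip
\noindent(i) \ $f,f_y\in C(\bar\Omega\times\R)$.
\smallskip

\noindent Let $A=-\Delta-f_y(x,y_e)$, with $D(A)=H^2(\Omega)\cap H^1_0(\Omega)$. This operator is self-adjoint in $L^2(\Omega)$ and has an orthonormal basis of eigenfunctions $\phi_j$, with eigenvalues $\lambda_j\to\infty$. Fix $\rho>\max\{0,\lambda_1\}$ and define $N$ by
\[
\lambda_1\le\dots\le\lambda_N<\rho\le\lambda_{N+1}\le\cdots.
\]
We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$ and the dualities extending it, $\langle\cdot,\cdot\rangle_0$ and $|\cdot|_0$ for the inner product and norm of $L^2(\Gamma_1)$, $|\cdot|$ for the Euclidean norm, and $\partial_n$ for the outer normal derivative. Put $w_j=\langle w,\phi_j\rangle$ for $j\ge1$, $Q_Nw=(w_1,\dots,w_N)'$ and $P_Mw=\sum_{j\le M}w_j\phi_j$. For $\alpha\in\R$, let $V^\alpha$ be the space of series $\sum_jw_j\phi_j$ such that
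\[
\|w\|_\alpha^2:=\sum_j\kappa_j^\alpha w_j^2<\infty,\qquad \kappa_j:=1+\lambda_j-\lambda_1 .
\]
Thus $V^2=D(A)$, and $V^{-\alpha}$ is the dual of $V^\alpha$. We use the following standard facts.
\begin{itemize}
\item[(a)] $V^\alpha\hookrightarrow H^\alpha(\Omega)$ for $0\le\alpha\le2$, and $V^\alpha=H^\alpha(\Omega)$ with equivalent norms for $0\le\alpha<1/2$ \cite{Fu}. (These spaces interpolate between $L^2(\Omega)$ and $D(A)$, so they do not depend on the bounded potential.)
\item[(b)] $\partial_n:H^\alpha(\Omega)\to L^2(\partial\Omega)$ is bounded for $\alpha>3/2$. For $\alpha>0$ and $1\le m\le\infty$, we have $H^\alpha(\Omega)\hookrightarrow L^m(\Omega)$ if $1/m>1/2-\alpha/d$, and also if $1/m=1/2-\alpha/d>0$ \cite[Chapter 4]{Tri}.
\item[(c)] If $O\subset\R^d$ is open and connected, $c\in L^\infty(O)$, and a solution $\phi\in H^2_{\rm loc}(O)$ of $\Delta\phi+c\phi=0$ vanishes on a nonempty open set, then $\phi=0$ \cite[Section 17.2]{Ho}.
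\end{itemize}

In this section $s$ and $\sigma$ are any numbers with
\begin{equation}\label{ssigma}
0\le s<\tfrac12,\qquad \tfrac32<\sigma<2-s .
\end{equation}
By (a) and (b), the formula $\langle Ev,\zeta\rangle=-\langle v,\partial_n\zeta\rangle_0$ defines a bounded operator $E:L^2(\Gamma_1)\to V^{-\sigma}$. Consider
\begin{equation}\label{lin}
w_t=\Delta w+f_y(x,y_e)w+h,\qquad w|_{\Gamma_1}=v,\quad w|_{\Gamma_2}=0,\qquad w(0)=w^0 .
\end{equation}

\begin{definition}\label{def}
Let $J\subset[0,\infty)$ be an interval containing $0$, and let $w^0\in V^s$, $v\in L^\infty_{\rm loc}(J;L^2(\Gamma_1))$ and $h\in L^\infty_{\rm loc}(J;V^{-\sigma})$. A function $w\in C(J;V^s)$ solves \eqref{lin} on $J$ if
\begin{equation}\label{weak}
\langle w(t)-w^0,\zeta\rangle+\int_0^t\langle w,A\zeta\rangle\,d\tau=\int_0^t\langle Ev+h,\zeta\rangle\,d\tau
\qquad\text{for all }t\in J,\ \zeta\in D(A).
\end{equation}
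\end{definition}

This is the usual solution by transposition. The version with time-dependent test functions $\zeta$ follows by testing with $P_M\zeta$ and letting $M\to\infty$. The sign in $E$ is given by Green's formula; it is the one used in the computations of \cite{Liu}, although Definition 2.1 there prints the opposite sign.

\begin{theorem}\label{wp}
Under {\rm(i)} and \eqref{ssigma}, the formula
\[
(Kh)(t)=\sum_j\Big(\int_0^te^{-\lambda_j(t-\tau)}h_j(\tau)\,d\tau\Big)\phi_j
\]
defines a compact linear operator $K:L^\infty(0,T;V^{-\sigma})\to C([0,T];V^s)$. On any interval $J\subset[0,T]$ containing $0$, problem \eqref{lin} has the unique solution
\begin{equation}\label{duhamel}
w(t)=e^{-tA}w^0+K(Ev+h)(t).
\end{equation}
\end{theorem}

Note that $(Kh)(t)$ depends only on the restriction of $h$ to $[0,t]$.

\begin{proof}
Let $\theta=(s+\sigma)/2<1$. For $t>0$, the norm of $(I-P_M)e^{-tA}:V^{-\sigma}\to V^s$ is
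\begin{equation}\label{smooth}
k_M(t)=\sup_{j>M}\kappa_j^\theta e^{-\lambda_jt}\le e^{(1-\lambda_1)t}\,t^{-\theta},
\end{equation}
because $z^\theta e^{-z}\le1$ for $z\ge0$. Since $k_M(t)\to0$ for each $t>0$, dominated convergence gives $\int_0^Tk_M\,dt\to0$. For $M'>M$ we have $\|P_{M'}K-P_MK\|\le\int_0^Tk_M\,dt$, so the operators $P_MK$ converge in norm, and their limit is $K$. Each $P_MK$ maps bounded sets to bounded families of uniformly Lipschitz functions with values in a finite-dimensional space. By the Arzel\`a--Ascoli theorem it is compact, and hence so is $K$.

As $P_M\zeta\to\zeta$ in $D(A)$, it suffices to impose \eqref{weak} for $\zeta=\phi_j$. It then reads $w_j'+\lambda_jw_j=(Ev+h)_j$, $w_j(0)=w^0_j$, which is \eqref{duhamel}. Finally, $t\mapsto e^{-tA}w^0$ is continuous in $V^s$.
\end{proof}

\subsection{The feedback and the period map}

We recall the feedback of \cite{Liu}. Choose $\rho<\gamma_1<\dots<\gamma_N$, and for $1\le j,k\le N$ put
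\[
a_j=e^{-\lambda_jT},\qquad b_j=\int_0^Te^{-\lambda_j\tau}d\tau,\qquad r_k=e^{-\gamma_kT}.
\]
Then $a_j>e^{-\rho T}>r_1>\dots>r_N>0$. Define the $N\times N$ matrices
\[
\Lambda_k=\operatorname{diag}\Big(\frac{b_j}{a_j-r_k}\Big)_{j\le N},\qquad
B_0=\big(\langle\partial_n\phi_i,\partial_n\phi_j\rangle_0\big)_{i,j\le N},\qquad
B_k=\Lambda_kB_0\Lambda_k .
\]

\begin{lemma}\label{inv}
The matrices $B_1,\dots,B_N$ are symmetric and positive semidefinite, and their sum is positive definite.
\end{lemma}

\begin{proof}
Symmetry is clear. For $\xi\in\R^N$ we have
\[
\xi'B_k\xi=|\Psi(r_k)|_0^2,\qquad\text{where}\quad \Psi(z)=\sum_{j=1}^N\frac{b_j\xi_j}{a_j-z}\,\partial_n\phi_j\in L^2(\Gamma_1).
\]
Suppose that these $N$ numbers vanish. Then $\Psi(z)\prod_j(a_j-z)$ is a polynomial of degree less than $N$ with $N$ distinct zeros, so $\Psi\equiv0$. Let $\lambda<\rho$ be an eigenvalue and $\phi=\sum_{\lambda_j=\lambda}\xi_j\phi_j$. Since $b_j>0$ depends only on $\lambda_j$, the residue of $\Psi$ at $e^{-\lambda T}$ shows that $\partial_n\phi=0$ on $\Gamma_1$.

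Take a ball $U$ centered on $\partial\Omega$ with $U\cap\partial\Omega\subset\Gamma_1$. Both $\phi$ and $\partial_n\phi$ vanish on $U\cap\partial\Omega$, so the extension of $\phi$ by zero belongs to $H^2_{\rm loc}(\Omega\cup U)$. It satisfies $\Delta\phi+c\phi=0$ with $c$ bounded, and it vanishes on $U\setminus\bar\Omega$. By (c), $\phi=0$. As $\lambda$ was arbitrary, $\xi=0$.
\end{proof}

We may therefore set
\begin{equation}\label{F}
B=\Big(\sum_{k=1}^NB_k\Big)^{-1},\qquad \Lambda=\sum_{k=1}^N\Lambda_k,\qquad
Fw=\sum_{j=1}^N(\Lambda BQ_Nw)_j\,\partial_n\phi_j\big|_{\Gamma_1}.
\end{equation}

\begin{remark}
The interior of $\Gamma_1$ is used only in Lemma \ref{inv}. The rest of the paper applies to every measurable $\Gamma_1$ for which the feedback \eqref{F} is defined.
\end{remark}

The linearized closed-loop system is \eqref{lin} with $h=0$ and
\begin{equation}\label{v}
v(t)=Fw(iT),\qquad iT\le t<(i+1)T.
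\end{equation}
By Theorem \ref{wp}, its solution on $[0,T]$ is
\[
S(t)w^0:=e^{-tA}w^0+K(EFw^0)(t),
\]
and the operators $S(t)$, $0\le t\le T$, are uniformly bounded on $V^s$.

\begin{theorem}\label{linear}
Assume {\rm(i)}, let $0\le s<1/2$, and let $F$ be given by \eqref{F}. There is an equivalent norm $\tn{\cdot}$ on $V^s=H^s(\Omega)$ such that
\begin{equation}\label{contr}
\tn{S(T)w}\le e^{-\rho T}\tn{w}\qquad\text{for all }w\in V^s .
\end{equation}
Consequently, the solution of the linearized closed-loop system satisfies $\|w(t)\|_s\le Ce^{-\rho t}\|w^0\|_s$ for all $w^0\in V^s$ and $t\ge0$.
\end{theorem}

\begin{proof}
Let $\xi=Q_Nw$, $D_a=\operatorname{diag}(a_j)$ and $D_b=\operatorname{diag}(b_j)$. By \eqref{F}, $Q_NEFw=-B_0\Lambda B\xi$. The definition of $\Lambda_k$ says that $D_b=(D_a-r_kI)\Lambda_k$ for every $k$. Hence
\begin{equation}\label{low}
Q_NS(T)w=D_a\xi-D_bB_0\Lambda B\xi=D_a\xi-\sum_k(D_a-r_kI)B_kB\xi=\sum_kr_kB_kB\xi .
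\end{equation}
The matrices $B^{1/2}B_kB^{1/2}$ are positive semidefinite and add up to $I$. Thus the symmetric matrix $\sum_kr_kB^{1/2}B_kB^{1/2}$ lies between $0$ and $r_1I$, and
\begin{equation}\label{matrix}
|B^{1/2}Q_NS(T)w|\le r_1|B^{1/2}\xi| .
\end{equation}
Since $\lambda_{N+1}\ge\rho$ and $Fw$ is a linear function of $\xi$ alone, there is a constant $c_0>0$ with
\begin{equation}\label{high}
\|(I-P_N)S(T)w\|_s\le e^{-\rho T}\|(I-P_N)w\|_s+c_0|B^{1/2}\xi| .
\end{equation}
Define
\[
\tn{w}=|B^{1/2}Q_Nw|+\beta\,\|(I-P_N)w\|_s,\qquad \beta=\frac{e^{-\rho T}-r_1}{c_0}>0 .
\]
Adding $\beta$ times \eqref{high} to \eqref{matrix} gives \eqref{contr}. The last assertion follows from $w(iT+t)=S(t)S(T)^iw^0$ for $0\le t\le T$.
\end{proof}

\section{Stabilization of the nonlinear equation}

Fix $\varepsilon\in(0,1/2)$, and put $s=1/2-\varepsilon$ and $q=2d/(d-2s)$, so that $V^s\hookrightarrow L^q(\Omega)$. Let
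\[
g(x,z)=f(x,y_e+z)-f(x,y_e)-f_y(x,y_e)z .
\]
The growth hypothesis of \cite{Liu} is
\[
|g(x,z)|\le C\sum_{i=1}^l|z|^{p_i},\qquad
0<p_i<p_*:=\begin{cases}1/\varepsilon,&d=1,\\[2pt] \dfrac{d+1+2\varepsilon}{d-1+2\varepsilon},&d\ge2.\end{cases}
\tag{$H_f$}
\]
We need only
\[
|g(x,z)|\le C(1+|z|^p)\quad\text{for some $p$ with}\quad 1<p\le q,\quad p<1+\frac4{d-2s}.
\tag{$H$}
\]
Hypothesis $(H_f)$ implies $(H)$ with $p=p_*$. Indeed, $|z|^{p_i}\le1+|z|^{p_*}$. If $d=1$, then $p_*=q<1+2/\varepsilon=1+4/(d-2s)$. If $d\ge2$, then $p_*=1+2/(d-2s)\le q$.

We call $y$ a solution of the closed-loop system \eqref{eq}--\eqref{control} on $J$ if $w=y-y_e$ solves \eqref{lin} in the sense of Definition \ref{def}, with $w^0=y_0-y_e$, with $v$ given by \eqref{v}, and with $h=g(\cdot,w)$. Step 1 below shows that this $h$ is an admissible source. The next result contains Theorem 3.1 of \cite{Liu}.

\begin{theorem}\label{main}
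Let $T>0$ and $0<\mu<\rho$, and let $F$ be given by \eqref{F}. Assume {\rm(i)} and $(H_f)$, or more generally {\rm(i)} and $(H)$. There are $C,\delta>0$ with the following property. If $y_0\in H^{1/2-\varepsilon}(\Omega)$ and $\|y_0-y_e\|_{H^{1/2-\varepsilon}}\le\delta$, then \eqref{eq}--\eqref{control} has a solution on $[0,\infty)$, and every solution satisfies
\begin{equation}\label{decay}
\|y(t)-y_e\|_{H^{1/2-\varepsilon}}\le Ce^{-\mu t}\|y_0-y_e\|_{H^{1/2-\varepsilon}}
\end{equation}
on its whole interval of definition.
\end{theorem}

\begin{proof}
{\bf Step 1. The nonlinearity is a small source.}
The last inequality in $(H)$ is equivalent to $p/q<1/2+(2-s)/d$. We can therefore choose $\sigma$ as in \eqref{ssigma} with $p/q<1/2+\sigma/d$. By (a) and (b), $V^\sigma\hookrightarrow L^m(\Omega)$ for $1/m=1-p/q$. By duality, $L^{q/p}(\Omega)$ maps boundedly into $V^{-\sigma}$.

By (i), $g(x,z)=o(z)$ as $z\to0$, uniformly in $x$. Together with $(H)$, this gives for every $\nu>0$ a constant $C_\nu$ such that
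\[
|g(x,z)|\le\nu|z|+C_\nu|z|^p .
\]
Thus $G(w):=g(\cdot,w)$ maps $L^q(\Omega)$ into $L^{q/p}(\Omega)$. It is continuous by dominated convergence, since every convergent sequence in $L^q$ has a dominated subsequence converging almost everywhere. Hence $G:V^s\to V^{-\sigma}$ is continuous, and
\begin{equation}\label{small}
\|G(w)\|_{-\sigma}\le C\big(\nu\|w\|_s+C_\nu\|w\|_s^p\big),
\end{equation}
with $C$ independent of $\nu$. In particular, $\|G(w)\|_{-\sigma}=o(\|w\|_s)$ as $w\to0$.

\medskip
{\bf Step 2. One sampling period.}
Give $V^s$ the norm $\tn{\cdot}$ of Theorem \ref{linear}, and compute operator norms accordingly. By Theorem \ref{wp}, the closed-loop system on $[0,T]$, or on an initial subinterval, is the equation
\begin{equation}\label{fix}
w(t)=S(t)w^0+KG(w)(t).
\end{equation}
Let $L=\sup_{0\le t\le T}\|S(t)\|\ge1$ and
\[
\eta=\frac{e^{-\mu T}-e^{-\rho T}}{2L}\in\big(0,\tfrac12\big).
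\]
By Step 1 there is $R>0$ such that $\|K\|\,\|G(z)\|_{-\sigma}\le\eta\tn{z}$ whenever $z\in V^s$ and $\tn{z}\le R$. For a continuous function $w$, write $\omega(t)=\max_{0\le\tau\le t}\tn{w(\tau)}$. Then
\begin{equation}\label{key}
\tn{KG(w)(t)}\le\eta\,\omega(t)\qquad\text{whenever }\omega(t)\le R .
\end{equation}
From now on assume that
\begin{equation}\label{data}
\tn{w^0}<R/(2L).
\end{equation}

\emph{A solution exists on $[0,T]$.} Let $W$ be the closed ball of radius $R$ in $C([0,T];V^s)$. By \eqref{key} and \eqref{data}, the map $\Theta w=S(\cdot)w^0+KG(w)$ sends $W$ into $W$. It is continuous, because a uniformly convergent sequence of continuous functions on $[0,T]$ takes its values in one compact subset of $V^s$, on which $G$ is uniformly continuous. The set $\Theta(W)$ is relatively compact, because $G(W)$ is bounded and $K$ is compact. Schauder's theorem gives a fixed point.

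\emph{Every solution contracts.} Let $w$ solve \eqref{fix} on an initial subinterval of $[0,T]$. If $\omega(t)\le R$, then \eqref{fix} and \eqref{key} give $\omega(t)\le L\tn{w^0}+\omega(t)/2$, that is,
\begin{equation}\label{bound}
\omega(t)\le2L\tn{w^0}<R .
\end{equation}
The continuous function $\omega$ starts below $R$ and, by \eqref{bound}, cannot take the value $R$. So \eqref{bound} holds on the whole subinterval. If $w$ is defined at $T$, then \eqref{contr}, \eqref{key} and \eqref{bound} yield
\begin{equation}\label{step}
\tn{w(T)}\le\big(e^{-\rho T}+2L\eta\big)\tn{w^0}=e^{-\mu T}\tn{w^0}.
\end{equation}

\medskip
{\bf Step 3. Iteration.}
By \eqref{step}, $w(T)$ again satisfies \eqref{data}. The system is invariant under a time shift by $T$, so Step 2 applies on each period in turn. Joining the pieces gives a solution on $[0,\infty)$. Moreover, every solution satisfies, for $t\in[iT,(i+1)T]$ in its interval of definition,
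\[
\tn{w(t)}\le2L\tn{w(iT)}\le2Le^{-\mu iT}\tn{w^0}\le2Le^{\mu T}e^{-\mu t}\tn{w^0}.
\]
Since $\tn{\cdot}$ is equivalent to the norm of $H^{1/2-\varepsilon}(\Omega)$, condition \eqref{data} holds for small $\delta$, and \eqref{decay} follows.
\end{proof}

\begin{remark}
Under \eqref{data}, every local solution extends to a global one. It suffices to treat a solution $\bar w$ on an initial subinterval $J$ of $[0,T]$. The functions in $W$ that agree with $\bar w$ on $J$ form a closed, convex, $\Theta$-invariant set. This set contains $S(\cdot)w^0+K(\chi_JG(\bar w))$, where $\chi_J$ is the indicator function of $J$, so Schauder's theorem applies to it.
\end{remark}

\begin{remark}
Neither $(H_f)$ nor $(H)$ restricts the growth of $f_y$, and we do not claim uniqueness under these hypotheses alone. This is why Theorem \ref{main} is stated for every solution. Uniqueness holds if also $|f_y(x,z)|\le C(1+|z|^{p-1})$, as it does for polynomials of degree at most $p$. In that case $G$ is Lipschitz on bounded sets, by H\"older's inequality. Two solutions that agree up to a time $t_0$ have the same control just after $t_0$. By \eqref{smooth}, their maximal distance $D$ on $[t_0,t_0+\tau]$ satisfies $D\le C\tau^{1-\theta}D$, so $D=0$ for small $\tau$.
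\end{remark}

\begin{remark}
For $d=3$, hypothesis $(H_f)$ requires $p_i<(2+\varepsilon)/(1+\varepsilon)<2$, whereas $(H)$ allows $p\le3/(1+\varepsilon)$. Theorem \ref{main} therefore covers Fisher's nonlinearity $f=ay(1-y)$ in three dimensions, for every $\varepsilon\in(0,1/2)$.
\end{remark}

\end{document}
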